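# LEARNING TO MERGE ANSWERS UNDER PEER PAYMENTS WITHOUT SYMMETRIC SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peer payments can buy maximum effort from agents who then discard part of what they learn. Such strict equilibria are known to exist when agents are identical and errors are symmetric. We prove that they exist for almost every joint distribution of answers, with heterogeneous agents and costs. We also show that, at large rewards, best-response learning from nearly uniform reports selects them. If the $L$ labels are initialized independently and identically, all of them survive with probability at most $2\sqrt L\,(4/5)^L$. With probability exponentially close to one, at least a fraction $\beta-\varepsilon$ of them disappear, where $\beta\approx0.218$. This constant is optimal.

## 1 INTRODUCTION

A requester who cannot check the answers of AI agents can pay them for agreeing more often than chance (Dasgupta & Ghosh, 2013; Shnayder et al., 2016a). Anonymous (2026, Theorem 3) showed that this excess-agreement payment can reward full effort while losing information. In their model, every nonconstant partition of the answers is a strict maximum-effort equilibrium once the reward passes an explicit threshold. We call this the *partition theorem*.

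The partition theorem assumes identical agents, equally likely true labels, conditional independence and symmetric errors. Its authors extend the fixed-effort argument to covariance matrices with negative off-diagonal entries, but their historical estimates show that pattern for only 2 of 45 model pairs on MMLU-Pro. They leave arbitrary channels, heterogeneous effort and equilibrium selection unresolved. We ask: **is answer merging a feature of one special model, or the outcome to expect when agents learn how to report?**

We give two results. Theorem 2 establishes strict answer-merging equilibria at maximum effort for almost every signal law. It contains the partition theorem, with the same threshold. Theorem 3, the main result, shows that learning from a neutral random start reaches such an equilibrium except with probability exponentially small in $L$. It also determines the smallest fraction of labels that can be lost. These bounds do not depend on the signal law, the number of agents or the distribution used to initialize a label.

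Earlier work on selection addresses other settings. Shnayder et al. (2016b) measure basins of attraction numerically. Feng et al. (2022) prove convergence to truthful reporting, up to relabeling, for binary signals, where no informative merging is possible. Frongillo et al. (2026) study threshold equilibria when signals outnumber reports. Yu & Zhang (2026) analyze log-linear learning among signal sources under audits. Merging also resembles partial pooling in signaling games (Huttegger et al., 2010). We know of no earlier bound on label loss that is uniform over signal laws.

The main tool is a distribution-free bound on how many independent random vectors attain a coordinatewise maximum (Theorem 4). The same count arises in multivariate extreme-value statistics (Wadsworth, 2015). Here the coordinates may depend on one another arbitrarily.

## 2 Signals, Settings and Payments

**What agents observe.** There are $n\ge2$ agents and $L\ge3$ labels. At maximum effort, their answers $(Z_1,\dots,Z_n)\in[L]^n$ have an arbitrary joint distribution, the *signal law*. Tasks are independent and identically distributed. For $i\ne j$, write

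$$\Delta_{ij}(z,w)=\Pr(Z_i=z,Z_j=w)-\Pr(Z_i=z)\Pr(Z_j=w).$$

**What effort buys.** Agent $i$ has a finite or infinite menu of settings $a$ with costs $c_i(a)$. Setting $a$ passes $Z_i$ through a stochastic matrix $N_i^a$, independently across agents. The maximum setting, written $1$, has $N_i^1=I$. For the other settings we assume

$$\delta_i(a)=\sum_w\min_zN_i^a(z,w)>0,\qquad \rho_i=\sup_{a\ne1}\frac{(c_i(1)-c_i(a))_+}{\delta_i(a)}<\infty. \tag{1}$$

A lower setting therefore returns an uninformed guess with some positive probability. The second condition is automatic for finite menus. We assume no convexity or differentiability.

**How agents are paid.** Agent $i$ also chooses a stochastic reporting matrix $F_i$. Put $R_i=N_i^{a_i}F_i$. Its expected excess-agreement score and utility are

$$q_i=\sum_{z,b}R_i(z,b)M_i(z,b),\qquad M_i=\frac1{n-1}\sum_{j\ne i}\Delta_{ij}R_j,\qquad U_i=rq_i-c_i(a_i). \tag{2}$$

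A *map* $g:[L]\to[L]$ is a deterministic reporting rule, and $G$ denotes its matrix. An equilibrium is *strict* if every unilateral change of setting, reporting matrix or both lowers utility.

**Which laws are covered.** A signal law is:

- *tie-free* if $\sum_{j\ne i}(\Delta_{ij}x_j)(z)\ne0$ for all $i,z$ and all vectors $x_j\in\{-1,0,1\}^L$ of which at least one is nonconstant;
- *categorical* if every $\Delta_{ij}$ has negative off-diagonal entries (Shnayder et al., 2016a);
- *homogeneous* if all $\Delta_{ij}$ equal one matrix $\Delta$ with positive diagonal.

Almost every law is tie-free (Appendix A). Agents who are independent and identically distributed given a latent state have a homogeneous law, provided each answer's probability varies with the state.

**The symmetric model.** In Anonymous (2026), the true label is uniform and answers are independent given it. Effort $s\in[0,1]$ gives the true label with probability $p(s)=1/L+u(s)$, and wrong labels are equally likely. The accuracy $p$ is concave and the cost $c$ is convex and increasing. Both are differentiable, $u(0)=0$ and $p'(1)>0$. Then

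$$\Delta_{ij}=u(1)^2H,\qquad H=\frac{LI-\mathbf 1\mathbf 1^\top}{(L-1)^2},\qquad K_G=\operatorname{tr}(G^\top HG)=\frac{L^2-\sum_bm_b^2}{(L-1)^2}, \tag{3}$$

where $m_b=|g^{-1}(b)|$. This law is categorical.

## 3 Does answer merging depend on symmetric signals?

We first reduce joint deviations in effort and reporting to a condition on the rows of $M_i$.

**Lemma 1 (Joint best response).** *Suppose each row $z$ of $M_i$ has a unique maximum, at $g(z)$, and put $v=\sum_zM_i(z,g(z))$. Then $v>0$, the map $g$ is nonconstant, and $g$ uses only labels that some peer uses. If $rv>\rho_i$, maximum effort with $g$ is the unique best response.*

Call a maximum-effort profile of maps $(g_1,\dots,g_n)$ *stable* if each row $z$ of each $M_i$ has its unique maximum at $g_i(z)$. By Lemma 1, a stable profile has nonconstant maps and positive scores. It is a strict equilibrium whenever

$$r>\max_i\rho_i/q_i. \tag{4}$$

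For $2\le k<L$, split $L$ into integers $m_1,\dots,m_k$ that differ by at most one, and set

$$\tau_k=\frac{L^2-\sum_bm_b^2}{L(L-1)}\ \ge\ 1-\frac1k.$$

**Theorem 2 (Merging equilibria for general signal laws).**

*(a) For a categorical law, every nonconstant map is stable when all agents use it.*

*(b) For a tie-free, categorical or homogeneous law and every $2\le k<L$, some stable profile uses at most $k$ labels across all agents and satisfies*

$$\sum_iq_i\ \ge\ \tau_k\sum_iq_i^{\rm truth},$$

*where $q_i^{\rm truth}$ is the score when everyone is truthful at maximum effort. The factor $\tau_k$ cannot be increased.*

Appendix A proves both results. Part (a) extends the row calculation of Anonymous (2026) to heterogeneous effort. Part (b) removes the sign condition. It gives, for almost every law, a strict equilibrium that uses two labels and earns at least half the truthful total score.

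**Recovering the partition theorem.** Let $J$ be the matrix with all entries $1/L$. The symmetric model has $N^s=(1-\delta(s))I+\delta(s)J$ with $\delta(s)=1-u(s)/u(1)$. Convexity and concavity give

$$c(1)-c(s)\le c'(1)(1-s),\qquad u(1)-u(s)\ge p'(1)(1-s),$$

and both are asymptotically tight as $s\to1$. Hence $\rho_i=u(1)c'(1)/p'(1)$. Since $q_i=u(1)^2K_G$, condition (4) becomes $rK_Gu(1)p'(1)>c'(1)$, the original threshold.

**Why every partition cannot be stable in general.** Suppose a homogeneous law has $\Delta(z,w)\ge0$ for some $z\ne w$. Under the two-cell partition that isolates $w$, answer $z$ earns $-\Delta(z,w)$ from its own label and $\Delta(z,w)$ from the other. That partition is not stable.

## 4 Which equilibria does learning reach?

### 4.1 A neutral start loses a constant fraction of the labels

**Initialization.** For each label $b$, draw a vector of logits $W^b=(W_i^b(z))_{i,z}\in\mathbb R^{nL}$. The vectors $W^1,\dots,W^L$ are independent and share an arbitrary density. Entries of one vector may be dependent across answers and agents. All agents start at maximum effort with

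$$F_i(z,b)\propto\exp\big(\eta W_i^b(z)\big),\qquad\eta>0.$$

For small $\eta$, this is a perturbation of uniform reporting whose distribution favors no label.

**Learning.** Agents revise one at a time, in any fixed order in which everyone appears infinitely often. A revising agent chooses a joint best response in setting and reporting. All $L$ labels remain available throughout.

**The constant.** Let $h(t)=-\log(1-e^{-t})$. Define $\sigma\in(0,1)$ and $\beta$ by

$$\int_\sigma^\infty h(t)\,dt=(1-\sigma)h(\sigma),\qquad\beta=\sigma e^{-\sigma}. \tag{5}$$

The solution is unique (Appendix D), with $\sigma\approx0.292$ and $\beta\approx0.218$.

**Theorem 3 (Learning selects merging equilibria).** *Let the signal law be tie-free or categorical. There is a set $B\subseteq[L]$, depending on the logits but not on $\eta$ or $r$, with the following property. Almost surely, for every sufficiently small $\eta$ and then every sufficiently large $r$, learning stops at a strict maximum-effort equilibrium whose maps are nonconstant and take values in $B$. Moreover:*

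*(a) $\Pr(|B|=L)\le2\sqrt L\,(4/5)^L$. For $L=10$, this probability is below $0.29$.*

*(b) For every $\varepsilon>0$ there are $\gamma>0$ and $L_0$, depending only on $\varepsilon$, such that for $L\ge L_0$,*

$$\Pr\big(|B|\ge(1-\beta+\varepsilon)L\big)\le e^{-\gamma L}.$$

*(c) In the symmetric model, all agents end with one map whose range is exactly $B$. Some logit densities give $|B|/L\to1-\beta$ in probability as $L\to\infty$. Others give $\Pr(|B|=L)\ge e^{-L}$.*

Whenever $|B|<L$, every agent merges distinct answers. For ten-option questions this happens with probability above 71%. Part (c) shows that $\beta$ is optimal and that the decay in (a) cannot be faster than exponential.

**Consequences for accuracy.** A plurality vote returns a label in $B$. If true labels are equally likely, its accuracy is at most $|B|/L$, even after the best fixed relabeling. In the symmetric model this bound holds for every aggregator, because the reports depend on the true label only through its cell. Accuracy is then at most about 78.2% for large $L$, with high probability, however many agents take part. Under truthful reporting, plurality accuracy in that model tends to one as $n$ grows.

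### 4.2 How many labels survive the first response?

By Lemma 1, a label that all peers have abandoned does not return. The first response therefore limits the vocabulary of the whole population. Number the agents so that agent 1 revises first, and put

$$X^b=\frac1{n-1}\sum_{j\ne1}\Delta_{1j}W_j^b,\qquad B=\Big\{\arg\max_bX_z^b:\ z\in[L]\Big\}. \tag{6}$$

Appendix B shows that the first response has range $B$ and that learning stays inside $B$. The probability bounds follow from the next result.

**Theorem 4 (Distinct coordinatewise maxima).** *Let $X^1,\dots,X^L$ be independent, identically distributed vectors in $\mathbb R^L$ whose coordinates have no atoms. Then the set $B$ of indices attaining a coordinatewise maximum satisfies parts (a) and (b) of Theorem 3.*

Independent coordinates give the classical occupancy fraction $1-1/e\approx0.632$. Dependence can raise it to $1-\beta\approx0.782$, but no further. Appendices C and D prove Theorem 4, and Appendix E gives the matching constructions.

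### 4.3 Does the gradient learner behave differently?

Anonymous (2026, Appendices D and H) study simultaneous exact-gradient updates. Reporting probabilities are multiplied by $\exp(\alpha_t\nabla_FU)$ and normalized by row. Effort follows projected gradient ascent. The steps $\alpha_t$ are positive and have divergent sum. Their convergence guarantee requires a start near the limiting equilibrium. At large rewards we can also identify the limit from a neutral start.

**Proposition 5 (Gradient learning at large rewards).** *In the symmetric model, let all agents start at maximum effort with common logits $W^b\in\mathbb R^L$, drawn independently from one density. Fix the steps. Almost surely, for every sufficiently small $\eta$ and then every sufficiently large $r$, effort stays maximal and reporting converges to a strict partition equilibrium with range $B$ as in (6). Bounds (a) and (b) of Theorem 3 apply.*

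The proof is in Appendix B.

## 5 Toward learning rules that keep every answer

**Treat initialization as part of the mechanism.** Large rewards, accurate models and large populations do not remove the loss in Theorem 3. The theorem concerns starts near uniform reporting. It does not apply to agents who start near a strict truthful equilibrium.

**Examine other learners.** Our learners use exact expected scores, and the reward must be large relative to the initial perturbation. We make no claim about noisy feedback or about small gradient steps at a fixed reward. Condition (1) also excludes a cheaper setting that delivers the merged answer without noise.

**Close the remaining gap.** The fraction $\beta$ is exact. The best exponential base in Theorem 3(a) lies between $1/e$ and $4/5$, and we have not determined it.

**Conclusion.** Strict maximum-effort equilibria that merge answers exist for almost every signal law. With many labels and large rewards, they are the typical outcome of best-response learning from a neutral start.

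## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper uses no experiments. Appendices A–E contain the proofs and state the published results they use.

## REFERENCES

Anonymous. Incentivizing reasoning effort in LLM agents without ground-truth feedback. Submission to ICLR 2027, 2026.

D. Bayer, I. Peeva, and B. Sturmfels. Monomial resolutions. *Mathematical Research Letters*, 5, 1998.

M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 2008.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

A. Dasgupta and A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In *WWW*, 2013.

S. Feng, F.-Y. Yu, and Y. Chen. Peer prediction for learning agents. In *NeurIPS*, 2022.

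R. Frongillo, I. Kash, and M. Monroe. Peer prediction with more signals than reports. In *EC*, 2026. arXiv:2503.16280.

S. M. Huttegger, B. Skyrms, R. Smead, and K. J. S. Zollman. Evolutionary dynamics of Lewis signaling games: signaling systems vs. partial pooling. *Synthese*, 172, 2010.

N. Karmarkar. Probabilistic analysis of some bin-packing problems. In *FOCS*, 1982.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

R. Loulou. Probabilistic behaviour of optimal bin-packing solutions. *Operations Research Letters*, 3, 1984.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.

H. Scarf. *The Computation of Economic Equilibria*. Yale University Press, 1973.

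V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. Informed truthfulness in multi-task peer prediction. In *EC*, 2016a.

V. Shnayder, R. Frongillo, and D. C. Parkes. Measuring performance of peer prediction mechanisms using replicator dynamics. In *IJCAI*, 2016b.

M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. In *AISTATS*, 2010.

J. L. Wadsworth. On the occurrence times of componentwise maxima and bias in likelihood inference for multivariate max-stable distributions. *Biometrika*, 102, 2015.

U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry*, 26, 2001.

F.-Y. Yu and Y. Zhang. Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719, 2026.

## A BEST RESPONSES AND EXISTENCE

Each $\Delta_{ij}$ has zero row and column sums, and so does $M_i$. A peer who reports uniformly or uses a constant map contributes nothing to $M_i$.

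**Joint best responses.**

*Proof of Lemma 1.* A row that sums to zero and has a unique maximum has a positive maximum. Hence $v>0$. A label used by no peer has a zero column, so $g$ avoids it. A constant $g$ would make one column entirely positive, contradicting its zero sum.

At maximum effort, $G$ uniquely maximizes the score, with value $v$. For $a\ne1$, put $\delta=\delta_i(a)$ and write $N_i^a=\delta\mathbf 1\nu^\top+(1-\delta)N'$, where $\nu$ is a probability vector and $N'$ is stochastic. The first term contributes no score, because the columns of $M_i$ sum to zero. Every reporting matrix at setting $a$ therefore scores at most $(1-\delta)v$. The utility loss is at least

$$r\delta v-(c_i(1)-c_i(a))\ge\delta(rv-\rho_i)>0.\qquad\square$$

**Lemma 6 (Absence of ties).** *Suppose each peer of $i$ either reports uniformly or uses a map at maximum effort, and at least one of these maps is nonconstant. If the law is tie-free, every row of $M_i$ has a unique maximum. If the law is categorical and all these maps equal $g$, row $z$ has its unique maximum at $g(z)$.*

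*Proof.* Let $x_j^b$ be the indicator of $g_j^{-1}(b)$, or zero for a uniform peer. Then

$$(n-1)M_i(z,b)=\sum_{j\ne i}(\Delta_{ij}x_j^b)(z).$$

Suppose the law is tie-free. Some $x_j^b$ is nonconstant, so row $z$ is nonzero and its maximum is positive. Let $b$ attain the maximum. Then $x_j^b$ is nonconstant for some $j$. For any $b'\ne b$, the vector $x_j^b-x_j^{b'}$ equals $1$ in some coordinates but not in all. Tie-freeness gives $M_i(z,b)\ne M_i(z,b')$.

Suppose the law is categorical. The entry $(\Delta_{ij}G)(z,b)$ is negative for used labels $b\ne g(z)$ and zero for unused labels. The row sums to zero, so the entry at $g(z)$ is positive. Summing over peers proves the claim. □

**Almost every law is tie-free.** Each of the finitely many expressions in the definition is a polynomial in the law. It suffices to show that none vanishes on the whole probability simplex. Choose $j,w,w'$ with $x_j(w)\ne x_j(w')$, and choose $z'\ne z$. Let $(Z_i,Z_j)$ equal $(z,w)$ or $(z',w')$ with equal probability, and let the other answers be constant. The expression equals $(x_j(w)-x_j(w'))/4\ne0$.

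**Merging equilibria.**

*Proof of Theorem 2.* Part (a) is the categorical case of Lemma 6. For (b), define

$$\Phi(g_1,\dots,g_n)=\sum_{i<j}\operatorname{tr}(G_i^\top\Delta_{ij}G_j)=\frac{n-1}2\sum_iq_i.$$

Changing $g_i$ changes $\Phi$ by $n-1$ times the change in $q_i$, so $\Phi$ is a potential (Monderer & Shapley, 1996). Shnayder et al. (2016a) observe that an unrestricted maximizer of the joint score is an equilibrium. We maximize over maps into $[k]$.

Let $g$ be a uniformly random map into $[k]$ with cell sizes $m_1,\dots,m_k$, as in the usual random-cut argument. Two distinct answers share a cell with probability $1-\tau_k$. The off-diagonal entries of $\Delta_{ij}$ sum to $-\operatorname{tr}\Delta_{ij}$, so

$$\mathbb E\operatorname{tr}(G^\top\Delta_{ij}G)=\tau_k\operatorname{tr}\Delta_{ij}.$$

Some common nonconstant map into $[k]$ therefore meets the score bound. With (a), this settles the categorical case.

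For a tie-free law, maximize $\Phi$ over all profiles of maps into $[k]$. The maximizer meets the score bound. Its value is also positive. To see this, give agent 1 a nonconstant map into $[k]$, give agents $3,\dots,n$ the constant map $1$, and give agent 2 its row-maximizing map. By Lemmas 1 and 6, that map takes values in $[k]$ and $\Phi=(n-1)q_2>0$.

A positive value requires at least two nonconstant maps. At the maximizer, every agent therefore has a nonconstant peer. By Lemmas 1 and 6, each row of each $M_i$ has a unique maximum, located in $[k]$. Maximality of $\Phi$ forces $g_i$ to select it. The profile is stable.

For a homogeneous law, $\Delta$ is symmetric. Maximize $\operatorname{tr}(G^\top\Delta G)$ over maps $g$ into $[k]$, and put $M=\Delta G$. This common map meets the score bound. We use the single-point move from Hartigan's clustering method (Telgarsky & Vattani, 2010). Moving $z$ to another label $b\in[k]$ changes the objective by

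$$2\big(M(z,b)-M(z,g(z))+\Delta(z,z)\big)\le0.$$

Thus $M(z,g(z))>M(z,b)$. The $k$ entries indexed by $[k]$ sum to zero, so $M(z,g(z))$ also exceeds the zero entries outside $[k]$. The profile is stable.

For optimality, take the symmetric model. By (3), a map with at most $k$ values has $K_G\le\tau_kK_I$. Since $H$ is positive semidefinite,

$$\operatorname{tr}(G_i^\top HG_j)\le\sqrt{K_{G_i}K_{G_j}}\le\tau_kK_I.$$

No profile on $k$ labels earns more than $\tau_k$ times the truthful total. □

## B LEARNING DYNAMICS

**Best-response learning.**

*Proof of Theorem 3, given Theorem 4 and Appendix E.* Under either hypothesis on the law, every row of $\Delta_{1j}$ is nonzero. The vectors $X^b$ in (6) are therefore independent and identically distributed, with atomless coordinates. Theorem 4 gives (a) and (b).

Fix logits for which each $g(z)=\arg\max_bX_z^b$ is unique. Expanding the initial policies in $\eta$ gives

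$$M_1(z,b)=\frac\eta L\Big(X_z^b-\frac1L\sum_{b'}X_z^{b'}\Big)+O(\eta^2). \tag{7}$$

For small $\eta$, row $z$ has its unique maximum at $g(z)$. By Lemma 1, for large $r$ agent 1 chooses maximum effort and the nonconstant map $g$, whose range is $B$. It repeats this choice until another agent revises.

We claim that every agent who has revised uses maximum effort and a nonconstant map into $B$. For a categorical law, we claim that this map is $g$. Suppose the claim holds so far, and consider a reviser $i$ with at least one peer who has revised.

Let $M_i^0$ be the matrix obtained by replacing all unrevised peers by uniform reporters. Then $M_i=M_i^0+O(\eta)$. By Lemma 6, each row of $M_i^0$ has a unique maximum, which is positive. Its columns outside $B$ vanish, so these maxima lie in $B$. In the categorical case they lie at $g(z)$.

Only finitely many matrices $M_i^0$ can occur. For all sufficiently small $\eta$, the row maxima of $M_i$ therefore have the same locations, and their sum has a uniform positive lower bound. For large $r$, Lemma 1 applies at every revision and proves the claim.

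Once everyone has revised, each change of map strictly increases $\Phi$. Only finitely many changes occur. Every agent later revises without changing, so each plays its unique best response. The final profile is a strict equilibrium. This also proves the first sentence of (c). □

**Gradient learning.**

*Proof of Proposition 5.* The agents keep a common strategy. While effort equals one,

$$\nabla_FU=ru(1)^2HF,\qquad\partial_sU=ru(1)p'(1)\operatorname{tr}(F^\top HF)-c'(1).$$

The vectors $X^b=u(1)^2HW^b$ have atomless coordinates, so Theorem 4 applies. Let $F_0$ be the initial policy. By (7), for small $\eta$ row $z$ of $HF_0$ has its unique maximum at $g(z)$. By Lemma 1, $g$ is nonconstant. Since $HF_0\ne0$ and $H$ is positive semidefinite, $\operatorname{tr}(F_0^\top HF_0)>0$.

By Lemma 6 and continuity, there are $\xi,d>0$ with the following property. On the set of policies satisfying $F(z,b)\le\xi F(z,g(z))$ for all $b\ne g(z)$, both $\operatorname{tr}(F^\top HF)$ and all gaps $(HF)(z,g(z))-(HF)(z,b)$ are at least $d$.

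For large $r$, the effort derivative is positive at $F_0$ and on this set, and the first reporting update enters the set. We now follow the local argument of Anonymous (2026, Proposition 4). Each later update multiplies every ratio $F(z,b)/F(z,g(z))$ with $b\ne g(z)$ by at most $\exp(-\alpha_tru(1)^2d)$. The policy stays in the set, effort stays at one, and $F\to G$. The limit is a strict equilibrium by Theorem 2(a) and (4). □

## C THE PROBABILITY THAT EVERY LABEL SURVIVES

Call $L$ points of $\mathbb R^L$ *separated* if their $L$ coordinatewise maxima are attained by $L$ different points. Their *box* is the set of vectors that are at most these maxima in every coordinate.

We use the upper bound theorem (McMullen, 1970): an $L$-dimensional polytope with at most $L+j$ vertices has at most

$$f_j=\binom{j+\lfloor L/2\rfloor}{j}+\binom{j+\lceil L/2\rceil-1}{j}$$

facets. The following consequence is known. The embedding is due to Scarf (1973), and Bayer et al. (1998, Sections 4 and 6) combine it with the upper bound theorem. We prove the form needed here.

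**Lemma 7 (Empty boxes).** *Among $L+j$ points with no ties in any coordinate, at most $f_j$ separated $L$-subsets have no other point in their box.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, replace each coordinate of each point by $\lambda^{\text{rank}}$, using its rank among all the points in that coordinate.

Fix a separated subset with no other point in its box. Rescale the axes so that its coordinatewise maxima equal one. As $\lambda\to\infty$, its points tend to the $L$ unit vectors. For large $\lambda$ they span a hyperplane $\langle a,y\rangle=1$, with $a\to\mathbf 1$. Every other point has positive coordinates, one of which is at least $\lambda$. All other points therefore satisfy $\langle a,y\rangle>1$.

The convex hull is thus $L$-dimensional, and the subset is the vertex set of a facet. Rescaling axes preserves facets, and one large $\lambda$ works for all subsets. The upper bound theorem applies. □

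*Proof of Theorem 4, part (a).* Let $\mu$ be the law of $X^1$. Let $E$ be the event that $X^1,\dots,X^L$ are separated, and put $\pi=\Pr(E)=\Pr(|B|=L)$. We may assume $\pi>0$. Let $\Gamma$ be the $\mu$-measure of their box, and let $m=\mathbb E[\Gamma\mid E]$.

We bound moments of $\Gamma$ by counting subsets of a larger sample, a method used by Clarkson & Shor (1989), Wagner & Welzl (2001) and Campi & Garatti (2008). Draw $L+j$ independent points from $\mu$. At most one separated subset has all other points inside its box, since it must consist of the overall coordinatewise maximizers. By Lemma 7, at most $f_j$ have all other points outside. Taking expectations gives

$$\binom{L+j}L\mathbb E[\mathbf 1_E\Gamma^j]\le1,\qquad\binom{L+j}L\mathbb E[\mathbf 1_E(1-\Gamma)^j]\le f_j.$$

By Jensen's inequality, for every $j\ge0$,

$$\pi\binom{L+j}Lm^j\le1,\qquad\pi\binom{L+j}L(1-m)^j\le f_j. \tag{8}$$

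*Large boxes: $m\ge1/5$.* The numbers $p_j=\binom{L+j}L(4/5)^{L+1}5^{-j}$ form a negative binomial distribution with variance $5(L+1)/16$. The first inequality in (8) gives $\pi p_*\le(4/5)^{L+1}$, where $p_*=\max_jp_j$.

Adding an independent uniform variable on $[0,1]$ produces a density bounded by $p_*$. Any such density has variance at least $1/(12p_*^2)$. Hence $p_*^{-2}\le1+15(L+1)/4$, and

$$\pi\le(4/5)^{L+1}\sqrt{(15L+19)/4}\le2\sqrt L\,(4/5)^L.$$

*Small boxes: $m\le1/5$.* Multiply the second inequality in (8) by $(3/4)^j$ and sum over $j$. The identity $\sum_j\binom{j+d}jx^j=(1-x)^{-d-1}$ gives

$$\pi(5/2)^{L+1}\le4^{\lfloor L/2\rfloor+1}+4^{\lceil L/2\rceil}\le5\cdot2^L.$$

Thus $\pi\le2(4/5)^L$.

*Ten labels.* If $m\ge0.23$, the first inequality with $j=2$ gives $\pi\le1/(66\cdot0.23^2)<0.29$. Otherwise the second with $j=12$ gives $\pi\le8008/(646646\cdot0.77^{12})<0.29$. □

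## D THE FRACTION OF LABELS THAT SURVIVE

**Published tools.** Let $\Pi$ be a Poisson process with finite intensity measure $\Lambda$. The Mecke equation states that, for measurable $f\ge0$,

$$\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi\cup\{x\})\,d\Lambda(x).$$

The Harris–FKG inequality states that events $E_1,\dots,E_d$ preserved under adding points satisfy $\Pr(\bigcap_lE_l)\ge\prod_l\Pr(E_l)$. Both are in Last & Penrose (2017).

McDiarmid's (1989) inequality concerns a function $V$ of $L$ independent variables. If replacing one variable changes $V$ by at most $d$, then $\Pr(V\ge\mathbb EV+x)\le\exp(-2x^2/(Ld^2))$ for $x\ge0$.

**A scalar inequality.** The function $h$ is positive, decreasing and integrable, and it is its own inverse. The difference $(1-\sigma)h(\sigma)-\int_\sigma^\infty h$ has derivative $(1-\sigma)h'(\sigma)<0$ on $(0,1)$. It tends to $+\infty$ at zero and is negative at one, so (5) has a unique solution.

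Put $\theta=h(\sigma)$, so that $e^{-\theta}=1-e^{-\sigma}$. Define $C=e^{-\theta}(1+\theta)$ and

$$\varphi(v)=\begin{cases}e^{-\theta}v,&0\le v\le\theta,\\ C-e^{-v},&v\ge\theta.\end{cases}$$

The function $\varphi$ is nonnegative and concave with $\varphi(0)=0$, hence subadditive. Convexity of $e^{-v}$ gives $e^{-v}\ge C-\varphi(v)$. For any finite, possibly empty, list of positive numbers $t_l$, it follows that

$$\prod_l(1-e^{-t_l})=e^{-\sum_lh(t_l)}\ge C-\sum_l\varphi(h(t_l)). \tag{9}$$

Splitting the next integral at $\sigma$ and using (5) gives

$$\int_0^\infty\varphi(h(t))\,dt=\sigma C-(\sigma-e^{-\theta})+e^{-\theta}(1-\sigma)\theta=C-\beta. \tag{10}$$

*Proof of Theorem 4, part (b).* One vector can attain many maxima, so replacing it can change $|B|$ greatly. We first bound $|B|$ by a quantity on which each vector has limited influence. Choose $D>0$ with $e^{-D}\le\varepsilon/8$ and an integer $Q\ge\max\{2D,8D/\varepsilon\}$. Assume $L>2D$.

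*Step 1: limiting influence.* Construct sets $A_1,\dots,A_L\subseteq\mathbb R^L$ in order, each of $\mu$-measure $D/L$. At stage $z$, call a point *saturated* if it belongs to $Q$ earlier sets. By Markov's inequality, saturated points have measure at most $D/Q\le1/2$. Coordinate $z$ is atomless, so we can choose $a_z$ such that

$$A_z=\{x:\ x\text{ is not saturated at stage }z,\ x_z>a_z\}$$

has measure $D/L$. Every point lies in at most $Q$ of the sets. The set $S$ of points lying in exactly $Q$ of them has measure at most $D/Q$.

In a finite sample, call a point a *leader* if, for some $z$, it has the largest $z$-coordinate among the sample points in $A_z$. Break ties by index. Let $V$ be the sum of three counts: sample points in $S$, sets $A_z$ containing no sample point, and leaders.

For the sample $X^1,\dots,X^L$ we have $|B|\le V$. Indeed, suppose $X^b$ maximizes coordinate $z$, lies outside $S$, and $A_z$ contains a sample point. Then $X_z^b>a_z$ and $X^b$ was never saturated. Hence $X^b$ lies in $A_z$ and is a leader. The first two counts cover all other members of $B$.

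Inserting one point raises the first count by at most one and lowers the second by at most $Q$. It creates at most one leader and removes at most $Q$. Thus insertion changes $V$ by at most $2Q$, and replacement changes it by at most $4Q$.

*Step 2: a Poisson sample.* Let the sample be a Poisson process of intensity $L\mu$. The first two counts have means at most $LD/Q$ and $Le^{-D}$. For $x\in A_z$, put

$$t_z(x)=L\,\mu\{y\in A_z:\ y_z>x_z\}.$$

The process contains a point of $A_z$ above $x$ in coordinate $z$ with probability $1-e^{-t_z(x)}$. These events are preserved under adding points. By Harris–FKG and (9), for $\mu$-almost every $x$, an added point $x$ fails to be a leader with probability at least

$$\prod_{z:\,x\in A_z}\big(1-e^{-t_z(x)}\big)\ge C-\sum_{z:\,x\in A_z}\varphi\big(h(t_z(x))\big).$$

Under $\mu$ conditioned on $A_z$, the variable $t_z$ is uniform on $[0,D]$. The $\mu$-integral of the right side is therefore $C-\int_0^D\varphi(h(t))\,dt$, which is at least $\beta$ by (10). By the Mecke equation, the expected number of leaders is at most $(1-\beta)L$. The Poisson sample thus has $\mathbb EV\le(1-\beta+\varepsilon/4)L$.

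*Step 3: exactly $L$ points.* Couple the two samples as initial segments of one independent sequence. Their sizes differ by at most $\sqrt L$ in expectation, so their values of $\mathbb EV$ differ by at most $2Q\sqrt L$. For $L\ge(8Q/\varepsilon)^2$, the sample of size $L$ has $\mathbb EV\le(1-\beta+\varepsilon/2)L$. McDiarmid's inequality gives

$$\Pr\big(|B|\ge(1-\beta+\varepsilon)L\big)\le\exp\Big(-\frac{\varepsilon^2L}{32Q^2}\Big).\qquad\square$$

## E MATCHING CONSTRUCTIONS

We first construct a random list for which (9) is an equality. The construction adapts the folding argument for perfectly packing items drawn from a decreasing density (Karmarkar, 1982; Loulou, 1984).

**Lemma 8 (Extremal lists).** *There is a random finite list $T$ of positive numbers such that the expected number of entries in $(0,x]$ is $x$ for every $x>0$, and $\mathbb E\prod_{t\in T}(1-e^{-t})=\beta$.*

*Proof.* Give mass $dt$ to the one-entry list $(t)$ for $t\in(0,\sigma)$. These lists have total mass $\sigma$.

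For entries $t>\sigma$, work with their sizes $v=h(t)\in(0,\theta)$. Lebesgue measure in $t$ becomes the decreasing density $\psi_0(v)=1/(e^v-1)$. Put $\theta_l=2^{-l}\theta$ and define

$$\psi_{l+1}(v)=\psi_l(v)-\psi_l(\theta_l-v),\qquad0<v<\theta_{l+1}.$$

By induction, $\psi_l$ is nonnegative and nonincreasing on $(0,\theta_l)$. Extend it by zero elsewhere.

For each $l\ge0$ and $v\in(\theta_{l+1},\theta_l)$, give mass $2^{-l}\psi_l(v)\,dv$ to the list with $2^l$ entries of size $v$ and $2^l$ entries of size $\theta_l-v$. The sizes in each such list sum to $\theta$. Level $l$ contributes entries with density $\psi_l-\psi_{l+1}$. These densities sum to $\psi_0$, because $\psi_l(v)=0$ for all large $l$. The entries therefore have the required intensity.

By (5), these lists have total mass

$$\frac1\theta\int_0^\theta v\,\psi_0(v)\,dv=\frac1\theta\int_\sigma^\infty h(t)\,dt=1-\sigma.$$

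We have thus defined a probability distribution. Finally,

$$\mathbb E\prod_{t\in T}(1-e^{-t})=\int_0^\sigma(1-e^{-t})\,dt+(1-\sigma)e^{-\theta}=\sigma(1-e^{-\theta})=\beta.\qquad\square$$

*Proof of Theorem 3(c).* Appendix B proved the statement about the final map. Take independent, identically distributed vectors $y^b\in[0,1]^L$, specified below. Let $W_i^b(z)$ equal $y_z^b$ plus independent uniform noise on $[-1/(4L),1/(4L)]$. Then $W^b$ has a density. By (3) and (6), after removing a common positive factor,

$$X_z^b=y_z^b-\frac1L\sum_wy_w^b+e_z^b,\qquad|e_z^b|\le\frac1{2L}. \tag{11}$$

*Keeping every label.* Let $y^b$ be a uniformly random unit coordinate vector. The $L$ vectors are distinct with probability $L!/L^L\ge e^{-L}$. In that event, (11) gives $|B|=L$.

*Keeping the optimal fraction.* Draw independent lists $T_b$ from Lemma 8. If $|T_b|\le\sqrt L$, assign its entries to distinct uniformly random coordinates. Set $y_z^b=e^{-t}$ at the coordinate assigned to $t$, and zero elsewhere. If $|T_b|>\sqrt L$, set $y^b=0$. By (11), $|X_z^b-y_z^b|\le2/\sqrt L$.

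Condition on $T_1=(t_1,\dots,t_d)$ and, for $L\ge d^2$, on its coordinates $z_1,\dots,z_d$. Fix $\zeta>0$. Say that another label *blocks* $z_l$ if it places an entry at most $t_l+\zeta$ there. For large $L$, label 1 attains the maximum in every unblocked coordinate $z_l$.

By Lemma 8 and monotone convergence, a given label blocks $z_l$ with probability $(t_l+\zeta+o(1))/L$. It blocks both $z_l$ and another given coordinate with probability at most

$$\frac{(t_l+\zeta)\sqrt L}{L(L-1)}=o(1/L).$$

The other $L-1$ labels are independent. For each $A\subseteq[d]$, the probability that no $z_l$ with $l\in A$ is blocked therefore tends to $\exp(-\sum_{l\in A}(t_l+\zeta))$. By inclusion–exclusion, the probability that all $d$ coordinates are blocked tends to $\prod_l(1-e^{-t_l-\zeta})$.

Let $\zeta\downarrow0$ and average over $T_1$ using the reverse Fatou lemma. This gives $\limsup_L\Pr(1\notin B)\le\beta$. By symmetry among labels, $\liminf_L\mathbb E|B|/L\ge1-\beta$.

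Part (b) shows that the positive part of $|B|/L-(1-\beta)$ has mean tending to zero. The negative part therefore does too, and $|B|/L\to1-\beta$ in probability. □
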